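# Unit Roots and Permanent Shocks in Time-Separable Nonlinear SVARs with Bounded Impulse Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear VAR, the unit roots of the autoregressive polynomial determine how much of a shock is permanent. A nonlinear VAR has no such polynomial. We show that an additively time-separable nonlinear SVAR nonetheless has unit roots, provided that its impulse responses are bounded by a fixed multiple of the impulse, at all horizons and along all paths. Every positively weighted average of its linearisations then has the same $q$ roots on the unit circle. These roots form a linear block of the model, which is driven by one nonlinear block and drives another. They also keep their usual meaning: $q$ dimensions of a disturbance survive whatever shocks follow, and later shocks can erase all the others. Erasure is almost sure for i.i.d. shocks with full support, under a recurrence condition. When all the unit roots equal one, a model in $p$ variables has a full set of $p-q$ transitory shocks if and only if it admits the common row space factorisation of Duffy and Mavroeidis (2024). An example shows that a model may have fewer unit roots than every one of its regimes.

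## 1 Introduction

The long-run behaviour of the linear structural VAR (SVAR)

$$\Phi_0z_t=c+\sum_{i=1}^k\Phi_iz_{t-i}+u_t,\qquad u_t=\Upsilon\varepsilon_t,\tag{1.1}$$

can be read from the roots of $\det(\Phi_0-\sum_i\Phi_i\lambda^i)$. Under the conditions of the Granger–Johansen representation theorem, $q$ unit roots give the $p$ variables $q$ common trends, and leave a $(p-q)$-dimensional space of transitory shocks (Johansen, 1995). That space supplies the long-run restrictions used to identify $\Upsilon$ by Blanchard and Quah (1989) and King, Plosser, Stock and Watson (1991).

Nonlinear extensions of this theory begin by imposing a reduced-rank structure. Nonlinear error correction models fix the cointegrating space and let the loadings vary (Bec and Rahbek, 2004; Saikkonen, 2008; Kristensen and Rahbek, 2010). Duffy and Mavroeidis (2024, henceforth DM) do the reverse. Building on the two-regime analysis of Duffy, Mavroeidis and Wycherley (2025), they study

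$$f_0(z_t)=c+\sum_{i=1}^kf_i(z_{t-i})+u_t,\qquad u_t=\Upsilon\varepsilon_t.\tag{1.2}$$

Their class $\mathcal M_r$ is defined by a joint spectral radius condition and by a *common row space condition*, which entails that

$$\pi(z):=\sum_{i=1}^kf_i(z)-f_0(z)=\alpha\theta(z)\tag{1.3}$$

for some $\alpha\in\mathbb R^{p\times r}$ of rank $r$. Duffy and Jiao (2025) develop inference on $r$ in the two-regime case.

DM formulate their conditions without autoregressive roots, since (1.2) appears to have none (see their Remark 2.2(v)). This paper asks whether it does. *Does a nonlinear SVAR have unit roots, and do they determine which effects of a shock are permanent?*

We answer both questions under one substantive assumption: responses are at most a fixed multiple of the impulse, whatever other shocks occur. Every model in $\mathcal M_r$ satisfies it. We assume no rank condition, no factorisation, and no steady state. There are three results.

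First, average the linearisations of the model with any positive weights. The roots of the resulting linear VAR that lie on the unit circle do not depend on the weights. They belong to an exactly linear block in a triangular representation of the nonlinear model (Theorem 3.1). Nonlinearity can enter only before this block, as in nonlinear error correction, or after it, as in nonlinear cointegration.

Second, these roots count exactly the dimensions of a disturbance that later shocks cannot erase (Theorem 3.2). This is the principal result. It cannot be obtained from products of Jacobians, and its analogue for exogenous regime switching is false.

Third, the transitory shocks always form a linear subspace. When the unit roots all equal one, this subspace has the familiar dimension $p-q$ if and only if (1.3) holds with $r=p-q$ (Theorem 4.1). DM prove sufficiency within $\mathcal M_r$, and support necessity by an example.

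The proofs connect with three other literatures. For matrix semigroups, the closest antecedent of Theorem 3.1 is Proposition 6 of Protasov and Voynov (2017), which builds an invariant subspace from the Perron vector of an average of nonnegative matrices. For recurrent iterations of random nonexpansive maps, initial conditions are known to be forgotten if a constant map is a limit of compositions (Leguesdron, 1989; Peigné and Woess, 2011). Our contribution there is a spectral criterion for such a limit to exist. Finally, Duvall and Sontag (2024) show that bounded unforced flows are asymptotically linear if they are nonexpansive in a strictly convex norm. Strict convexity would make the set of steady states convex, excluding nonlinear cointegration, so we must allow arbitrary norms.

Section 2 sets out the model, and Section 3 the representation theory. Section 4 treats long-run identification, and Section 5 piecewise affine models. Section 6 concludes. Proofs are collected in the appendices.

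*Notation.* $\|\cdot\|$ is the Euclidean norm, $\rho(M)$ the spectral radius of $M$, and $\operatorname{sp}M$ its column span. A map is *nonexpansive* for a norm if it is 1-Lipschitz in that norm.

## 2 Model

### 2.1 Framework

In (1.2), let $f_0$ be a homeomorphism of $\mathbb R^p$, and normalise $f_i(0)=0$ for all $i$. Put $y_t:=f_0(z_t)$ and $\phi_i:=f_i\circ f_0^{-1}$. We maintain that each $\phi_i$ is Lipschitz, as it is in $\mathcal M_r$. Responses are measured in terms of $y_t$. If $f_0$ is bi-Lipschitz, they are bounded, or vanish, exactly when those of $z_t$ do.

Let $x_t\in\mathbb R^{kp}$ have blocks $x_{1,t}:=y_t$ and $x_{j,t}:=\sum_{i=j}^k\phi_i(y_{t+j-1-i})$ for $j\ge2$. Then

$$x_t=F(x_{t-1})+E(c+u_t),\qquad F(x):=\boldsymbol\phi(E^\top x)+Jx.\tag{2.1}$$

Here $\boldsymbol\phi$ stacks $\phi_1,\dots,\phi_k$, $E^\top x=x_1$, and $Jx=(x_2,\dots,x_k,0)$. By time separability, $F(x+\delta)-F(x)$ depends on $x$ only through $y=E^\top x$. We denote this difference by

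$$G_y(\delta):=\boldsymbol\phi(y+E^\top\delta)-\boldsymbol\phi(y)+J\delta.$$

A *path* is any sequence $y_0,y_1,\dots$ in $\mathbb R^p$. From any history, each path is generated by some sequence of shocks. If $x_0$ is displaced by $\delta$ and later shocks are held fixed, then $x_t$ is displaced by the *response*

$$\Psi_t(\delta):=G_{y_{t-1}}\circ\cdots\circ G_{y_0}(\delta).$$

In particular, adding an impulse $v$ to $u_0$ changes $y_t$ by $E^\top\Psi_t(Ev)$.

### 2.2 High-level assumption

**Assumption BIR.** There is a $C<\infty$ such that $\|E^\top\Psi_t(Ev)\|\le C\|v\|$ for all $v\in\mathbb R^p$, all $t\ge0$ and all paths.

**Lemma 2.1.** *BIR holds if and only if $F$ is nonexpansive for some norm $|\cdot|$ on $\mathbb R^{kp}$. Every model in $\mathcal M_r$ satisfies BIR.*

We fix such a norm. In a linear VAR, BIR excludes explosive roots and integration of order above one, at any frequency. In a nonlinear VAR, it also excludes dynamics that are explosive in only part of the state space.

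### 2.3 Averaged linearisations

The Jacobian $A(y):=\partial_y\boldsymbol\phi(y)E^\top+J$ of $F$ exists for almost every $y$. Let $\mathcal A$ be its essential range, which in a piecewise affine model has one element for each regime. A *weight* is a probability measure $\nu$ on $\mathbb R^p$ with a positive density. Define

$$\bar\Phi_i:=\int\partial_y\phi_i\,d\nu,\qquad\bar\Phi(\lambda):=I_p-\sum_{i=1}^k\bar\Phi_i\lambda^i,\qquad\bar A:=\int A\,d\nu.$$

Then $\bar A$ is a companion matrix, and $\det(I-\lambda\bar A)=\det\bar\Phi(\lambda)$.

Let $P$ be the spectral projection of $\bar A$ for its eigenvalues of modulus one. Put $\mathscr V:=\operatorname{sp}P$, $R:=\bar A|_{\mathscr V}$, and

$$\mathscr N:=\{x\mid PA_n\cdots A_1x=0\text{ for all }n\ge0\text{ and }A_1,\dots,A_n\in\mathcal A\}.\tag{2.2}$$

Thus $\mathscr N$ is the largest subspace of $\ker P$ that is invariant under $\mathcal A$. It is the analogue of the unobservable subspace in linear systems theory.

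## 3 Representation theory

### 3.1 Unit roots

**Theorem 3.1.** *Suppose BIR holds.*

*(i) $\det\bar\Phi(\lambda)$ has no roots inside the unit circle. Its roots on the circle, their multiplicities, and the subspace $\mathscr N$ are the same for every weight.*

*(ii) Let $q$ be the number of these roots, and $m:=kp-q-\dim\mathscr N$. There are linear coordinates $x\mapsto(s,\tau,w)\in\mathbb R^m\times\mathbb R^q\times\mathbb R^{\dim\mathscr N}$ in which (2.1) becomes*

$$\begin{aligned}s_t&=F_1(s_{t-1})+B_1(c+u_t),\\ \tau_t&=R\tau_{t-1}+F_2(s_{t-1})+B_2(c+u_t),\\ w_t&=F_3(s_{t-1},\tau_{t-1},w_{t-1})+B_3(c+u_t).\end{aligned}\tag{3.1}$$

*The $F_j$ are Lipschitz, the $B_j$ are matrices, and $R$ is orthogonal. The $\nu$-averages of $\partial_sF_1$ and $\partial_wF_3$ have spectral radius less than one.*

We call these $q$ roots the *unit roots of the model*. They are the reciprocals of the eigenvalues of $R$.

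*Remark 3.1.* (i) If they all equal one, then $R=I_q$ and

$$\tau_t=\tau_0+\sum_{j=1}^t\big[B_2(c+u_j)+F_2(s_{j-1})\big].$$

The error correction model $\Delta z_t=a(\beta^\top z_{t-1})+u_t$ has the form (3.1), with $s_t=\beta^\top z_t$ and no $w_t$. Models in $\mathcal M_r$ have no $s_t$ (Corollary 4.1). Under BIR, every model is a composition of these two mechanisms.

(ii) Suppose also that the essential ranges of $\partial_sF_1$ and $\partial_wF_3$ have joint spectral radius below one. Then $F_1$ and $F_3(s,\tau,\cdot)$ are contractions in suitable norms, and the fixed point $\omega(\tau)$ of $F_3(0,\tau,\cdot)$ is Lipschitz in $\tau$. Apart from a vanishing initial term, $s_t$ and $w_t-\omega(\tau_t)$ are then bounded by geometrically weighted sums of the $\|c+u_j\|$. This gives a representation of Granger–Johansen type that requires neither (1.3) nor linear cointegration.

### 3.2 Permanent effects

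The outer blocks of (3.1) are stable only on average. They may have many steady states, or Jacobians that are all orthogonal. It is therefore not evident that they ever forget a shock. We show that they do, on paths that keep visiting all regimes.

Fix $H\in\mathbb R^{p\times l}$, of full column rank, such that $\boldsymbol\phi(y)$ is the sum of a linear function and a function of the *transition variable* $H^\top y$. The choice $H=I_p$ is always available, and in a threshold model one may take $l=1$.

**Definition 3.1.** A path is *rich* if, for every $\epsilon>0$ and every finite sequence $h_1,\dots,h_n\in\mathbb R^l$, there are infinitely many $t$ such that $\max_j\|H^\top y_{t+j}-h_j\|<\epsilon$.

Rich paths exist, since one can concatenate all finite sequences with rational entries.

**Theorem 3.2.** *Suppose BIR holds.*

*(i) Along every path, $|\Psi_t(\delta+\eta)-\Psi_t(\delta)|=|\eta|$ for all $t$, all $\delta\in\mathbb R^{kp}$ and all $\eta\in\mathscr V$.*

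*(ii) Along every rich path, the limit $\Lambda(\delta):=\lim_{t\to\infty}R^{-t}P\Psi_t(\delta)\in\mathscr V$ exists, and*

$$\lim_{t\to\infty}|\Psi_t(\delta)-\Psi_t(\delta')|=|\Lambda(\delta)-\Lambda(\delta')|\qquad\text{for all }\delta,\delta'\in\mathbb R^{kp}.\tag{3.2}$$

*Moreover, $\Lambda(\delta+\eta)=\Lambda(\delta)+P\eta$ for all $\eta\in\mathscr V\oplus\mathscr N$.*

By (i), no sequence of shocks can erase a displacement in the $q$-dimensional space $\mathscr V$. By (ii), nothing survives on a rich path except the $q$-dimensional quantity $\Lambda(\delta)$, which may depend on the path. Random shocks generate rich paths under a recurrence condition.

**Proposition 3.1.** *Suppose BIR holds, the initial values are fixed, and $\{u_t\}$ is i.i.d. with support $\mathbb R^p$. Then the path is almost surely rich on the event*

$$\liminf_{t\to\infty}\Big\{\|H^\top y_t\|+\|\pi(z_t)\|+\sum_{i=0}^{k-2}\|\Delta y_{t-i}\|\Big\}<\infty.\tag{3.3}$$

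*Remark 3.2.* (i) Compare $y_t=|y_{t-1}|+u_t$ with $y_t=a_ty_{t-1}+u_t$, where the $a_t$ are exogenous random signs. Both have slopes $\pm1$, so both have the same products of Jacobians and a stable average. The first forgets every shock on rich paths, and the second forgets none. Theorem 3.2 depends on the regimes being pieces of one continuous map.

(ii) Some recurrence is needed. The model $y_t=\max\{y_{t-1},0\}+u_t$ has $q=0$, but a positive impulse persists on a path that stays positive. When $l<p$, condition (3.3) does not require $z_t$ itself to be recurrent.

(iii) The same example shows that $q$ measures the persistence of responses, and not the growth of the series. With centred Gaussian shocks, its $y_t$ is of order $t^{1/2}$.

## 4 Long-run identification and the common row space condition

Call $v\in\mathbb R^p$ *transitory* if $E^\top\Psi_t(hEv)\to0$ for every magnitude $h\in\mathbb R$, along every rich path. Let $\mathscr T$ be the set of such $v$.

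**Theorem 4.1.** *Suppose BIR holds.*

*(i) $\mathscr T=\{v\mid Ev\in\mathscr N\}$. In particular, $\mathscr T$ is a linear subspace.*

*(ii) $\mathscr T=\mathbb R^p$ if and only if the model has no unit roots.*

*(iii) Suppose that all the unit roots equal one, and let $r:=p-q$. Then $\bar\Phi(1)$ has rank $r$, and $\mathscr T\subset\operatorname{sp}\bar\Phi(1)$. The following are equivalent:*

* *(a) $\dim\mathscr T=r$;*
* *(b) the block $s_t$ is absent from (3.1), that is, $m=0$;*
* *(c) the factorisation (1.3) holds for some $\alpha\in\mathbb R^{p\times r}$ of rank $r$.*

**Corollary 4.1.** *A model in $\mathcal M_r$ has exactly $p-r$ unit roots, all equal to one. It has $m=0$ and $\mathscr T=\operatorname{sp}\alpha$.*

Under regularity conditions, the structural shocks are identified up to the orthogonal matrix $\Upsilon$ (DM, Theorem A.1; see also Duffy and Mavroeidis, 2026). Declaring $j$ of them to be transitory places $j$ columns of $\Upsilon$ in $\mathscr T$, which imposes $j(p-\dim\mathscr T)$ linear restrictions. So long-run restrictions retain their linear form throughout the class defined by BIR. Failure of (1.3) reduces the number of shocks to which they can be applied, but need not reduce it to zero.

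**Example 4.1.** Let downturns in a cycle $s_t$ depress a trend $\tau_t$, which is tracked by a variable subject to a lower bound:

$$s_t=\tfrac12s_{t-1}+u_{1t},\qquad\tau_t=\tau_{t-1}+\min\{s_{t-1},0\}+u_{2t},\qquad w_t=\max\{\tau_{t-1},0\}+u_{3t}.$$

BIR holds, with $q=1$ and $r=2$. The steady states form a kinked curve, and the image of $\pi$ spans $\mathbb R^3$, so the model has neither linear cointegration nor the factorisation (1.3). The third shock is plainly transitory. By Theorem 4.1(iii), it spans $\mathscr T$.

## 5 Application to piecewise affine VARs

Suppose that each $f_i$ is continuous, and is affine with slope $\Phi_i^{(\ell)}$ on the $\ell$th of $L$ convex regimes, each with nonempty interior. Let $\Phi^{(\ell)}(\lambda):=\Phi_0^{(\ell)}-\sum_i\Phi_i^{(\ell)}\lambda^i$. Then $\mathcal A$ consists of the companion matrices $A^{(\ell)}$ of $\Phi^{(\ell)}(\lambda)(\Phi_0^{(\ell)})^{-1}$, and BIR says that their products are bounded.

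Under BIR, the unit roots can be computed from $\bar A=L^{-1}\sum_\ell A^{(\ell)}$. To find $\mathscr N$, and hence $\mathscr T$, start from $\mathscr N_0=\ker P$ and set

$$\mathscr N_{j+1}=\{x\in\mathscr N_j\mid A^{(\ell)}x\in\mathscr N_j\text{ for all }\ell\}.$$

This terminates within $kp$ steps. If the regimes are the bands of a single threshold variable $a^\top z$, the roots can be read from the regimes directly.

**Proposition 5.1.** *In a threshold affine VAR satisfying BIR, the multiplicity of any $\lambda_0$ on the unit circle as a unit root of the model is the minimum, over $\ell$, of its multiplicity as a root of $\det\Phi^{(\ell)}(\lambda)$.*

With more general regimes, this rule fails.

**Example 5.1.** Take three prices, the lowest of which is raised to the median each period:

$$z_{i,t}=\max\{z_{i,t-1},\operatorname{med}(z_{t-1})\}+u_{i,t},\qquad i=1,2,3.$$

The map $F$ is nonexpansive for the maximum norm, so BIR holds. Each of its six regimes is a cointegrated linear VAR with *two* unit roots, and its steady states form a two-dimensional set. Starting from $z=0$, and with no further shocks, a unit impulse to the first price raises that price forever and leaves the others unchanged.

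However, with $\iota:=(1,1,1)^\top$, the equally weighted average of the regimes is $\bar A=\frac12I_3+\frac16\iota\iota^\top$. Its eigenvalues are $1,\frac12,\frac12$, so the model has only *one* unit root. If $u_t$ is i.i.d. $N(0,I_3)$, then almost surely the response to every impulse converges to a multiple of $\iota$ (Appendix C). No shock has a permanent effect on price differentials. Outside $\mathcal M_r$, long-run multipliers computed with later shocks set to zero can therefore misclassify an effect as permanent.

## 6 Conclusion

A time-separable nonlinear SVAR with uniformly bounded impulse responses has unit roots. They can be computed from any positively weighted average of its linearisations, they enter the model linearly, and they count the effects that later shocks cannot erase. When they all equal one, the common row space factorisation is necessary and sufficient for a full set of transitory shocks. We have not obtained rates of erasure under BIR alone, and the recurrence condition (3.3) must be checked model by model.

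## A A spectral criterion for erasure

The notation of this appendix is local to it. Let $(X,|\cdot|)$ be a finite-dimensional real normed space. For $g:X\to X$ and $a\in X$, write $g^a:=g(a+\cdot)-g(a)$. For a family $\mathcal G$ of maps, $\mathcal G^n$ is the set of $n$-fold compositions, with $\mathcal G^0=\{\mathrm{id}\}$.

**Proposition A.1.** *Let $\mathcal G$ be a nonempty family of nonexpansive maps $X\to X$ that fix $0$, and let $M:X\to X$ be linear. Suppose that:*

* *(a) $G^a\in\mathcal G$ for all $G\in\mathcal G$ and $a\in X$;*
* *(b) $G-G'$ is a bounded function for all $G,G'\in\mathcal G$;*
* *(c) for each $\delta\in X$, $M\delta$ lies in the closed convex hull of $\{h^{-1}G(h\delta)\mid G\in\mathcal G,\ h>0\}$.*

*If $\rho(M)<1$, then the zero map is a locally uniform limit of elements of $\bigcup_n\mathcal G^n$.*

We use the following standard fact. Every compact Hausdorff topological semigroup $\Sigma$ contains an idempotent $e$ such that $e\Sigma e$ is a group (Hindman and Strauss, 2012, Corollary 2.6 and Theorem 1.59). Its use to isolate the persistent part of a system goes back, for linear operators, to de Leeuw and Glicksberg (1961). Step 3 below is a Følner-type averaging argument.

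*Proof.* Let $\Sigma$ be the closure of $\bigcup_n\mathcal G^n$ under locally uniform convergence. By the Arzelà–Ascoli theorem, it is a compact topological semigroup. Since $(g\circ g')^a=g^{g'(a)}\circ g'^a$, each $\mathcal G^n$ is closed under $g\mapsto g^a$, and so is $\Sigma$. By (b) and nonexpansiveness, any two elements of the same $\mathcal G^n$ differ by a bounded function.

Take $e$ as above, and let $S:=e(X)$. This is the set of fixed points of $e$, so it is closed. It is also connected and contains $0$. We must show that $S=\{0\}$. Suppose otherwise.

*Step 1: $S$ is homogeneous.* For $g\in\Sigma$, the map $eg|_S$ has an inverse of the same form. Both are nonexpansive, so $eg$ preserves distances on $S$. Hence so does $g$. For $a\in X$, define $T_{g,a}:S\to S$ by

$$T_{g,a}(s):=e(g(s)+a)=e(a)+e^ag(s).$$

This preserves distances, since $e^ag\in\Sigma$.

It is also onto. Let $T':=T_{\mathrm{id},-e(a)}$. Then $T'T_{g,a}$ preserves distances and fixes $0$. A distance-preserving map of a compact metric space into itself is onto. Applying this to the closed balls of $S$ about $0$ shows that $T'T_{g,a}$ is onto. Since $T'$ is injective, $T_{g,a}$ is onto.

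Let $\Gamma$ be the group of all surjective isometries of $S$, and put $D(T):=\sup_{s\in S}|Ts-s|$. This quantity is invariant under conjugation in $\Gamma$. Since $|e(s+a)-e(s)|\le|a|$, we have $D(T_{\mathrm{id},a})\le|a|$. Taking $a=s'-s$ shows that

$$\text{for all }s,s'\in S\text{ there is a }T\in\Gamma\text{ with }Ts=s'\text{ and }D(T)\le|s-s'|.\tag{A.1}$$

By Arzelà–Ascoli, $\Gamma$ is a locally compact group in which the sets $\{T\mid|T0|\le r\}$ are compact. Let $\mu$ be the image of its left Haar measure under $T\mapsto T0$. Then $\mu$ is $\Gamma$-invariant, finite on bounded sets, and positive on nonempty open subsets of $S$.

*Step 2: $S$ is unbounded.* Suppose it has finite diameter $\Delta>0$. Normalise $\mu(S)=1$, and let $s_*:=e(\int x\,d\mu)$. For every $s\in S$,

$$|s_*-s|\le\int|x-s|\,d\mu(x)<\Delta.$$

But the diameter is attained and $\Gamma$ is transitive, so some point of $S$ is at distance $\Delta$ from $s_*$. This is a contradiction.

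*Step 3: there is a nonexpansive $b:S\to X$ such that $b(0)=0$, $\max_{|s|\le1}|b(s)|\ge\frac12$, and*

$$b(Ts)-b(s)=b(T0)\quad\text{for all }s\in S\text{ and all }T\in\Gamma\text{ with }D(T)<\infty.\tag{A.2}$$

Let $B(s,r)$ denote a closed ball in $S$. Its measure $V(r)$ does not depend on $s$. A maximal 1-separated subset of $B(0,r)$ has at most $(2r+1)^{\dim X}$ points, so $V(r)\le(2r+1)^{\dim X}V(1)$. As $V$ does not grow exponentially, for each $j\in\mathbb N$ there is an $r_j\ge1$ with $V(r_j+j)\le(1+1/j)V(r_j)$. Define the centroids

$$\kappa_j(s):=\frac1{V(r_j)}\int_{B(s,r_j)}x\,d\mu(x).$$

By invariance of $\mu$, for $T\in\Gamma$,

$$\kappa_j(Ts)-\kappa_j(s)=\frac1{V(r_j)}\int_{B(s,r_j)}(Tx-x)\,d\mu(x).\tag{A.3}$$

Together with (A.1), this shows that $\kappa_j$ is nonexpansive. If $|s-s'|\le j$, the symmetric difference of $B(s,r_j)$ and $B(s',r_j)$ has measure at most $2V(r_j)/j$. The values of (A.3) at $s$ and $s'$ then differ by at most $2D(T)/j$.

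By Step 2, we can choose $s\in S$ with $|s|\ge4r_j+1$. Let $n:=\lceil|s|\rceil$. Since $\kappa_j$ moves points by at most $r_j$,

$$|\kappa_j(s)-\kappa_j(0)|\ge|s|-2r_j\ge n/2.$$

The points $e(is/n)$, for $i=0,\dots,n$, join $0$ to $s$ in steps of length at most one. Hence there are $s_j,s_j'\in S$ with $|s_j-s_j'|\le1$ and $|\kappa_j(s_j)-\kappa_j(s_j')|\ge\frac12$.

Take $U_j\in\Gamma$ with $U_j0=s_j$, and set $b_j(s):=\kappa_j(U_js)-\kappa_j(s_j)$. Then $b_j$ is nonexpansive, $b_j(0)=0$, and $\max_{|s|\le1}|b_j(s)|\ge\frac12$. Applying the estimate after (A.3) to $U_jTU_j^{-1}$, at the points $U_js$ and $U_j0$, gives

$$|b_j(Ts)-b_j(s)-b_j(T0)|\le2D(T)/j\qquad\text{for }|s|\le j.$$

Any locally uniform subsequential limit of the $b_j$ serves as $b$.

*Step 4: a linear invariant.* Let $\ell:=b\circ e$, which is nonexpansive on $X$ and vanishes at $0$. For each $n$, fix $g_n\in\mathcal G^n$ and put $\ell_n:=\ell\circ g_n$.

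For $g\in\mathcal G^n$ and $a\in X$, the maps $T_{g,a}$ and $T_{g_n,0}$ differ by a bounded function. Thus $T:=T_{g,a}T_{g_n,0}^{-1}$ has $D(T)<\infty$, and $T0=e(a)$. Applying (A.2) at the point $T_{g_n,0}(\delta)$ shows that every $\delta\in S$ satisfies

$$\ell(g(\delta)+a)-\ell(a)=\ell_n(\delta)\qquad\text{for all }n\ge0,\ g\in\mathcal G^n,\ a\in X.\tag{A.4}$$

Let $W$ be the closed set of all $\delta\in X$ that satisfy (A.4). For $\delta\in W$ and $\delta'\in X$, the identity $g(\delta'+\delta)=g(\delta')+g^{\delta'}(\delta)$ gives

$$\ell(g(\delta'+\delta)+a)-\ell(g(\delta')+a)=\ell_n(\delta).$$

Taking $\delta'\in W$, and then $\delta'=-\delta$, shows that $W$ is an additive group on which each $\ell_n$ is additive. Applying (A.4) to $g\circ G$, for $G\in\mathcal G$, shows that $G(W)\subset W$ and $\ell_n\circ G=\ell_{n+1}$ on $W$.

The connected component $W_0$ of $0$ in the closed subgroup $W$ is a linear subspace. By connectedness, $S\subset W_0$ and $G(W_0)\subset W_0$. Each $\ell_n$ is linear on $W_0$, being additive and continuous. Thus for $\delta\in W_0$, every vector $h^{-1}G(h\delta)$ belongs to the affine subspace

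$$\{\eta\in W_0\mid\ell_n(\eta)=\ell_{n+1}(\delta)\}.$$

By (c), so does $M\delta$. Iterating, for $s\in S$,

$$\ell(M^ns)=\ell_n(s)=b(T_{g_n,0}\,s).$$

Since $T_{g_n,0}$ maps $B(0,1)$ onto itself, we obtain $|M^n|\ge\max_{|s|\le1}|b(s)|\ge\frac12$ for every $n$. This contradicts $\rho(M)<1$. ∎

## B Proofs of high-level results

**Proof of Lemma 2.1.** If $F$ is nonexpansive, then so is each $G_y$, and BIR follows.

Conversely, suppose BIR holds. Iterating (2.1) gives, for $t\ge1$,

$$y_t=c+u_t+\sum_{i=1}^{\min\{t,k\}}\phi_i(y_{t-i})+x_{t+1,0},$$

where $x_{j,0}:=0$ for $j>k$. So displacing $x_0$ by $\delta=(\delta_1,\dots,\delta_k)$ affects $\{y_t\}_{t\ge0}$ in the same way as adding $\delta_j$ to $u_{j-1}$ for each $j$. Making these $k$ changes one at a time gives $\|E^\top\Psi_t(\delta)\|\le C\sum_j\|\delta_j\|$. Since $J^k=0$,

$$\|\Psi_t(\delta)\|\le\|J^t\delta\|+\operatorname{Lip}(\boldsymbol\phi)\sum_{i=1}^{\min\{t,k\}}\|E^\top\Psi_{t-i}(\delta)\|.\tag{B.1}$$

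Hence $\|\Psi_t(\delta)\|\le C'\|\delta\|$ for a constant $C'$ that does not depend on $t$ or the path.

Let $y_0,\dots,y_{t-1}$ be arbitrary points at which $\boldsymbol\phi$ is differentiable. Differentiating $\Psi_t$ at $0$ gives $\|A(y_{t-1})\cdots A(y_0)\|\le C'$. Following Rota and Strang (1960), let $|\delta|$ be the supremum of $\|A(y_{t-1})\cdots A(y_0)\delta\|$ over all such products, including the empty one. In this norm the Lipschitz map $F$ has Jacobian of norm at most one almost everywhere, so it is nonexpansive.

For a model in $\mathcal M_r$, we use the state vector and notation of DM's Definition 2.1 and the proof of their Theorem 3.1, written in terms of $y_t$. The gap between two solutions with common later shocks obeys $d_t=(I+\boldsymbol\alpha\boldsymbol\beta_t^\top)d_{t-1}$, with $\boldsymbol\beta_t\in\mathcal B$. Thus $d_t=d_0+\boldsymbol\alpha a_t$, where $a_0=0$ and

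$$a_t=(I+\boldsymbol\beta_t^\top\boldsymbol\alpha)a_{t-1}+\boldsymbol\beta_t^\top d_0.$$

The set $\mathcal B$ is bounded, and the matrices $I+\boldsymbol\beta^\top\boldsymbol\alpha$ have joint spectral radius below one. So $\|d_t\|$ is at most a fixed multiple of $\|d_0\|$. ∎

**Proof of Theorem 3.1.** We have $|A|\le1$ for all $A\in\mathcal A$, and hence $|\bar A|\le1$. So $\bar A$ has no eigenvalues outside the unit circle, and those on it are semisimple. Choose $n_j\to\infty$ such that the $n_j$th powers of the latter all tend to one. Then $\bar A^{n_j}\to P$ and $R^{n_j-1}\to R^{-1}$. Thus $|P|\le1$, and $R$ is an isometry of $(\mathscr V,|\cdot|)$. It is orthogonal in a suitable basis of $\mathscr V$.

We claim that

$$PA_n\cdots A_1\eta=R^n\eta\qquad\text{for all }\eta\in\mathscr V,\ n\ge0,\ A_i\in\mathcal A.\tag{B.2}$$

Let the $A_i$ be independent, each distributed as $A(y)$ under $\nu$. This distribution has support $\mathcal A$. Put $Z:=R^{-n}PA_n\cdots A_1|_{\mathscr V}$. Then $|Z|\le1$, so $\operatorname{tr}Z\le q$. Also $\mathbb EZ=I_q$, so $\operatorname{tr}Z=q$ almost surely. All eigenvalues of $Z$ then equal one, and since its powers are bounded, $Z=I_q$. By continuity this holds on all of $\mathcal A^n$, which proves (B.2).

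For $A\in\mathcal A$ and $\eta\in\mathscr V$, (B.2) gives $PA_n\cdots A_1(A\eta-R\eta)=0$ for all products. Hence $A\eta-R\eta\in\mathscr N$. Put $\mathscr N':=\mathscr V\oplus\mathscr N$. As $A\mathscr N\subset\mathscr N$, we have $A\eta-RP\eta\in\mathscr N$ for all $\eta\in\mathscr N'$. Integrating along the segment from $x$ to $x+\eta$ gives

$$F(x+\eta)-F(x)-RP\eta\in\mathscr N\qquad\text{for }\eta\in\mathscr N'.\tag{B.3}$$

This holds for almost every $x$, and so for every $x$ by continuity.

Choose $\mathscr U$ with $\ker P=\mathscr U\oplus\mathscr N$, and let $(s,\tau,w)$ be the components of $x$ in $\mathscr U\oplus\mathscr V\oplus\mathscr N$. Then (B.3), with $x=s$ and $\eta=\tau+w$, yields (3.1). Every $A\in\mathcal A$ is block triangular in these coordinates, with middle block $R$, and so is $\bar A$. Since $R$ accounts for all eigenvalues of $\bar A$ of modulus one, its two outer diagonal blocks have spectral radius below one.

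The average $\bar A'$ for another weight has the same triangular form. Its eigenvalues of modulus one therefore include those of $\bar A$, with multiplicity, and by symmetry they coincide. It follows that $\rho(\bar A'|_{\mathscr N})<1$. So $\mathscr N$ is contained in its counterpart for the second weight, and symmetry again gives equality. ∎

**Proof of Theorem 3.2.** Let $\mathcal G:=\{G_y\mid y\in\mathbb R^p\}$. By (B.3) and induction,

$$g(\xi+\eta)-g(\xi)-R^nP\eta\in\mathscr N\qquad\text{for }g\in\mathcal G^n,\ \xi\in\mathbb R^{kp},\ \eta\in\mathscr N'.\tag{B.4}$$

(i) Nonexpansiveness gives the upper bound. The lower bound follows by applying $P$ to (B.4), since $|P|\le1$ and $R$ is an isometry.

(ii) We first check (a)–(c) of Proposition A.1, with $M=\bar A$. Condition (a) holds because $G_y^a=G_{y+E^\top a}$. Since $G_y$ depends on $y$ only through $H^\top y$, there is a constant $C_1$ such that

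$$\sup_\xi|G_y(\xi)-G_{y'}(\xi)|\le C_1\|H^\top(y-y')\|.\tag{B.5}$$

This gives (b). Condition (c) holds because $\bar A\delta=\int\lim_{h\downarrow0}h^{-1}G_y(h\delta)\,d\nu(y)$.

By (B.4), the maps $G_y$ restrict to $\mathscr N$, and induce maps on $\mathbb R^{kp}/\mathscr N'$ that are nonexpansive for the quotient norm. Conditions (a)–(c) pass to both families. In each case $\bar A$ induces a map of spectral radius below one, by Theorem 3.1. Proposition A.1 therefore yields, for any $K,\epsilon>0$, compositions $g_1$ and $g_2$ such that

$$\operatorname{dist}(g_1(\xi),\mathscr N')\le\epsilon\ \text{ if }|\xi|\le K,\qquad|g_2(\eta)|\le\epsilon\ \text{ if }\eta\in\mathscr N,\ |\eta|\le2K.$$

We next construct a composition $g_3$ such that

$$|g_3(\xi)-g_3(\xi')|\le3\epsilon\quad\text{whenever }|\xi|,|\xi'|\le K\text{ and }\xi-\xi'\in\mathscr N.$$

The set of such pairs is compact, and by (B.4) every composition maps it into itself. Any one pair $(\xi,\xi')$ is brought within $\epsilon$ by the composition $g_2^{-\xi}$, since $g_2^{-\xi}(\xi')-g_2^{-\xi}(\xi)=g_2(\xi'-\xi)$. Take a finite $\epsilon$-net of pairs and treat its members in turn, each time applying this device to the current image of the next member. By nonexpansiveness, members already treated remain within $\epsilon$. The resulting composition is $g_3$.

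Now fix a rich path. By (B.5), for each $g\in\mathcal G^n$ there is a $t$ such that $|\Psi_{t+n}(\delta)-g(\Psi_t(\delta))|\le\epsilon$ for all $\delta$. Also $|\Psi_t(\delta)|\le|\delta|$. Apply this with $g=g_1$ and with $g=g_3$. Since $\epsilon$ is arbitrary and both quantities below are nonincreasing in $t$,

$$\operatorname{dist}(\Psi_t(\delta),\mathscr N')\to0\ \text{ for all }\delta,\qquad|\Psi_t(\delta)-\Psi_t(\delta')|\to0\ \text{ if }\delta-\delta'\in\mathscr N.\tag{B.6}$$

By (B.4), $Pg$ and $R^nP$ agree on $\mathscr N'$ for $g\in\mathcal G^n$. Both maps are nonexpansive, so

$$|R^{-(t+n)}P\Psi_{t+n}(\delta)-R^{-t}P\Psi_t(\delta)|\le2\operatorname{dist}(\Psi_t(\delta),\mathscr N').$$

Hence $\Lambda(\delta)$ exists. The identity $\Lambda(\delta+\eta)=\Lambda(\delta)+P\eta$ follows from (B.4).

The limit on the left of (3.2) exists by monotonicity, and is at least the right side because $|P|\le1$. For the reverse inequality, fix $t$ and write

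$$\Psi_t(\delta)-\Psi_t(\delta')=\eta_{1,t}+\eta_{2,t}+\eta_{3,t}\in\mathscr U\oplus\mathscr V\oplus\mathscr N.$$

The path from date $t$ onward is rich. Along it, the responses to $\Psi_t(\delta')$ and to $\Psi_t(\delta')+\eta_{3,t}$ merge, by (B.6). The responses to $\Psi_t(\delta')+\eta_{3,t}$ and to $\Psi_t(\delta)$ stay within $|\eta_{1,t}|+|\eta_{2,t}|$ of each other. So the left side of (3.2) is at most $|\eta_{1,t}|+|\eta_{2,t}|$. As $t\to\infty$, $\eta_{1,t}\to0$ by (B.6), while $|\eta_{2,t}|\to|\Lambda(\delta)-\Lambda(\delta')|$. ∎

**Proof of Proposition 3.1.** Fix $K$, $\epsilon$ and $h_1,\dots,h_n$. It suffices to treat countably many such choices. Suppose that the expression in braces in (3.3) is at most $K$ at date $t$. Define

$$y^*_{t+j}:=y_t+H(H^\top H)^{-1}(h_j-H^\top y_t),\qquad1\le j\le n,$$

and $y^*_i:=y_i$ for $i\le t$. Then $H^\top y^*_{t+j}=h_j$. This continuation is generated by the shocks

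$$u^*_{t+j}=(y^*_{t+j}-y_t)-c-\pi(z_t)-\sum_{i=1}^k\big[\phi_i(y^*_{t+j-i})-\phi_i(y_t)\big].$$

These are known at date $t$, and are bounded by a constant $K'$ that does not depend on $t$.

By BIR, there is an $\epsilon'>0$ such that shocks within $\epsilon'$ of these give $\max_j\|H^\top y_{t+j}-h_j\|<\epsilon$. The conditional probability of this, given the past, is at least

$$\Big[\inf_{\|u\|\le K'}\mathbb P\{\|u_1-u\|<\epsilon'\}\Big]^n,$$

which is positive by full support and compactness. If there are infinitely many such dates $t$, then infinitely many lie in one residue class modulo $n$. Lévy's conditional Borel–Cantelli lemma, applied along each residue class, completes the proof. ∎

**Proof of Theorem 4.1.** (i) If $Ev\in\mathscr N$, then $v\in\mathscr T$ by (B.6).

For the converse, let $\mathscr Z$ be the set of $\delta$ such that $\Psi_t(\delta)\to0$ along every rich path. It is closed, by nonexpansiveness. It is also closed under addition. Indeed, $\Psi_t(\delta+\delta')-\Psi_t(\delta)$ is the response to $\delta'$ along the path $y_t+E^\top\Psi_t(\delta)$, and this path is rich if $\{y_t\}$ is rich and $\delta\in\mathscr Z$. So $\mathscr Z\cap(-\mathscr Z)$ is a closed subgroup, and its connected component $\mathscr Z_0$ of $0$ is a subspace.

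Prefixing a point to a rich path leaves it rich, so $G_y(\mathscr Z)\subset\mathscr Z$. Since $-G_y(\delta)=G_{y+E^\top\delta}(-\delta)$, each $G_y$ preserves $\mathscr Z\cap(-\mathscr Z)$, and hence $\mathscr Z_0$. Differentiating at $0$ shows that $\mathscr Z_0$ is invariant under $\mathcal A$, and therefore under $\bar A$ and $P$.

By Theorem 3.2(i), $\mathscr Z_0\cap\mathscr V=\{0\}$. Thus $P\mathscr Z_0=\{0\}$, and so $\mathscr Z_0\subset\mathscr N$. If $v\in\mathscr T$, then by (B.1) the line through $Ev$ lies in $\mathscr Z$, and hence in $\mathscr Z_0$.

(ii) Let $E_j$ be the $j$th block column of $I_{kp}$, and put $Q:=PE$. Since $\bar AE_{j+1}=E_j$,

$$PE_j=R^{1-j}Q,\qquad j=1,\dots,k.\tag{B.7}$$

If $\mathscr T=\mathbb R^p$, then $Q=0$ by (i), so $P=0$ and $q=0$. If $q=0$, then $\mathscr N=\mathbb R^{kp}$ and $\mathscr T=\mathbb R^p$.

(iii) Now $R=I_q$. By (B.7), $Px=Q\sum_jx_j$. So $Q$ has rank $q$, and

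$$PF(x)-Px=Q\,\pi(f_0^{-1}(x_1)).\tag{B.8}$$

Let $\bar\Pi:=-\bar\Phi(1)$, which is the average Jacobian of $\pi\circ f_0^{-1}$. Differentiating and averaging (B.8) gives $Q\bar\Pi=0$, since $P\bar A=P$. For $y\in\mathbb R^p$, let $x(y)$ have first block $y$ and $j$th block $\sum_{i\ge j}\bar\Phi_iy$ for $j\ge2$. Direct calculation gives

$$(\bar A-I)x(y)=E\bar\Pi y.\tag{B.9}$$

Thus $x(\cdot)$ maps $\ker\bar\Pi$ injectively into $\mathscr V$, and $\bar\Pi$ has rank at least $r$. It follows that $\operatorname{sp}\bar\Pi=\ker Q$, of dimension $r$. By (i), $\mathscr T\subset\ker Q$.

*(a) implies (c).* Under (a), $\mathscr T=\operatorname{sp}\bar\Pi$, so the right side of (B.9) lies in $\mathscr N$ for every $y$. Since $\bar A-I$ induces an invertible map on $\mathbb R^{kp}/\mathscr N'$, we have $x(y)\in\mathscr N'$. By (B.3) and $F(0)=0$, $PF(x(y))=Px(y)$. Then (B.8) gives $Q\pi(f_0^{-1}(y))=0$ for all $y$. So $\pi$ takes its values in $\ker Q$.

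*(c) implies (b).* Under (c), $\operatorname{sp}\bar\Pi\subset\operatorname{sp}\alpha$, so $\operatorname{sp}\alpha=\ker Q$. By (B.8), $PF=P$. Hence $PA=P$ for all $A\in\mathcal A$, and $\mathscr N=\ker P$.

*(b) implies (a).* If $\mathscr N=\ker P$, then $\mathscr T=\ker Q$ by (i). ∎

**Proof of Corollary 4.1.** In $\mathcal M_r$, solutions converge once the shocks cease (DM, Theorem 4.1). Take a path on which they cease, and let $\eta\in\mathscr V$. By the proof of Lemma 2.1, displacing $x_0$ by $\eta$ amounts to changing finitely many shocks, so $\Psi_t(\eta)$ converges. Hence so does $R^t\eta=P\Psi_t(\eta)$. As $R$ is an isometry, $R=I_q$.

For an impulse in $\operatorname{sp}\alpha$, the gap $d_t$ in the proof of Lemma 2.1 has the form $\boldsymbol\alpha a_t$, where $a_t=(I+\boldsymbol\beta_t^\top\boldsymbol\alpha)a_{t-1}\to0$. By Theorem 4.1(iii) and (1.3),

$$\operatorname{sp}\alpha\subset\mathscr T\subset\operatorname{sp}\bar\Phi(1)\subset\operatorname{sp}\alpha.$$

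So $p-q=r$ and $\dim\mathscr T=r$, whence $m=0$. ∎

## C Proofs relating to examples

**Proof of Proposition 5.1.** By the triangular form, $\det(I-\lambda R)$ divides each

$$\det(I-\lambda A^{(\ell)})=\det\Phi^{(\ell)}(\lambda)/\det\Phi_0^{(\ell)}.$$

So the multiplicity of $\lambda_0$ in the model is at most the stated minimum.

By continuity across the thresholds, the slopes $\Phi_i^{(1)},\dots,\Phi_i^{(L)}$ agree on $a^\perp$, for each $i$. Hence the matrices $\Phi_i^{(\ell)}(\Phi_0^{(\ell)})^{-1}$ agree on the hyperplane $\Phi_0^{(1)}a^\perp$, and the $A^{(\ell)}$ agree on a hyperplane of $\mathbb R^{kp}$. In a suitable basis they differ in only one column. Writing $\bar A=\sum_\ell\nu_\ell A^{(\ell)}$, we therefore have

$$\det(I-\lambda\bar A)=\sum_\ell\nu_\ell\det(I-\lambda A^{(\ell)}),$$

which gives the reverse inequality. ∎

**Details of Example 5.1.** In the regime where $z_i$ is lowest and $z_j$ is the median, the Jacobian is $I_3+e_i(e_j-e_i)^\top$, where $e_i$ is the $i$th unit vector. Its eigenvalues are $1,1,0$. Averaging over the six pairs $(i,j)$ gives the stated $\bar A$, so $\mathscr V=\operatorname{sp}\iota$. Since $F(z+h\iota)=F(z)+h\iota$, we may take the columns of $H$ to be a basis of $\iota^\perp$.

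Let $\gamma_t:=\max(z_t)-\operatorname{med}(z_t)$. Two coordinates of $F(z_{t-1})$ are equal, and the third exceeds them by $\gamma_{t-1}$. Let $u'$ be the date-$t$ shock to the third, and $u'',u'''$ the shocks to the other two. According to whether the third remains highest or not,

$$\gamma_t\le\max\big\{\gamma_{t-1}+u'-\max(u'',u'''),\ |u''-u'''|\big\}.$$

Now $\mathbb E[u'-\max(u'',u''')]<0$. By dominated convergence, the conditional drift of $\gamma_t$ is below a negative constant whenever $\gamma_{t-1}$ exceeds some $K$. By Foster's criterion, $\gamma_t\le K$ infinitely often, almost surely.

The range of the coordinates of $z_{t+1}$ is at most $\gamma_t+2\|u_{t+1}\|$, and $u_{t+1}$ is independent of the past. So that range almost surely has a finite limit inferior. Both $\|H^\top z\|$ and $\|\pi(z)\|$ are bounded by a multiple of the range of $z$. Thus (3.3) holds almost surely, and the path is almost surely rich by Proposition 3.1.

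Finally, for any impulse $\delta$, put $\delta':=\Lambda(\delta)\in\operatorname{sp}\iota$. Then $\Psi_t(\delta')=\delta'$ for all $t$, so $\Lambda(\delta')=\delta'$. By (3.2), $\Psi_t(\delta)\to\Lambda(\delta)$. ∎
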